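\documentclass[11pt]{article}
\usepackage[margin=2cm,bottom=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\one}{\mathbf{1}}
\newcommand{\env}{\overline{\Phi}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Level cuts for submodular interdiction games:\\ optimal approximation of the convex hull}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a submodular interdiction game, a leader removes items from a ground set. A follower then maximizes a monotone submodular function over the remaining items under $L$ knapsack constraints. Tan{\i}nm{\i}\c{s} and Sinnl solve these games with cuts derived from feasible follower solutions. We show that all their cuts together can fall short of the convex envelope of the follower's value function by a factor of $n/4$, where $n$ is the number of items.

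We extend their improved cut to infeasible sets of items and obtain a larger family, the \emph{level cuts}. At every point, this family is within a factor of $2+\ln(2L)$ of the convex envelope. For a cardinality-constrained follower the factor is $2$, and a cut with factor $2+\eps$ can be found in deterministic polynomial time.

We also prove matching lower bounds, which apply to cuts of any kind. For a cardinality-constrained follower, the factor $2-\eps$ requires exponentially many function evaluations. For $L$ knapsack constraints and an oracle that solves the follower's problem, the best factor attainable in polynomial time is $(1+o(1))\ln L$.
\end{abstract}

\section{Introduction and Problem Definition}

An interdiction game is a zero-sum game in two stages. The \emph{leader} first makes some resources unavailable, and the \emph{follower} then optimizes over what is left. If the follower's problem is discrete, such games are commonly solved by branch-and-cut. The follower's optimal value is replaced by a variable, which is bounded from below by linear inequalities in the leader's decisions. The bounds in the search tree depend on the strength of these inequalities at fractional points.

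\citet{TS} introduced such inequalities for followers with a monotone submodular objective, with applications to maximal covering and bipartite inference. They prove that their \emph{submodular interdiction cuts} (SICs) are valid, and they separate fractional points heuristically. In this paper, we ask how close an efficiently generated cut can come to the strongest valid cut.

\subsection{Problem Definition}

Let $N=\{1,\dots,n\}$ be a set of items, and let $z:2^N\to\mathbb{R}$ be submodular and non-decreasing with $z(\emptyset)=0$. For a vector $a$ we write $a(S)=\sum_{i\in S}a_i$. The follower's \emph{feasible} sets are
\[
\mathcal S=\{S\subseteq N: c^\ell(S)\le Q_\ell,\ \ell=1,\dots,L\},
\]
where $c^\ell\ge0$ and $Q_\ell>0$. The follower is \emph{cardinality-constrained} if the only constraint is $|S|\le B$ for a positive integer $B$. This is the case in both applications of \citet{TS}.

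A vector $x\in\{0,1\}^n$ interdicts the items $N_x=\{i:x_i=1\}$. Define
\[
F(U)=\max\{z(S):S\subseteq U,\ S\in\mathcal S\},\qquad \Phi(x)=F(N\setminus N_x).
\]
With the leader's feasible region $X=\{x\in\{0,1\}^n:Ax\le b\}$, the game is
\begin{equation}\label{eq:game}
\min\{w: w\ge\Phi(x),\ x\in X\}.
\end{equation}
We assume that $\{i\}\in\mathcal S$ and $z(\{i\})>0$ for all $i$. Other items do not affect $\Phi$ and can be given coefficient zero in all cuts. The function $z$ is accessed by \emph{value queries}. In running time statements all data are rational, and the input size includes a bound on the encoding length of the values of $z$.

A cut $w\ge\alpha_0-\alpha^Tx$ is \emph{valid} if $\Phi(x)\ge\alpha_0-\alpha^Tx$ for all $x\in\{0,1\}^n$. Its \emph{value} at $x^*\in[0,1]^n$ is $\alpha_0-\alpha^Tx^*$. The largest value of a valid cut at $x^*$ is the \emph{convex envelope} $\env(x^*)$. By linear programming duality,
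\begin{equation}\label{eq:env}
\env(x^*)=\min\{\mathbb E\,\Phi(\tilde x):\tilde x\text{ is a random binary vector with }\mathbb E\,\tilde x=x^*\}.
\end{equation}
The inequality $w\ge\env(x)$ describes the convex hull of $\{(w,x):w\ge\Phi(x),\ x\in\{0,1\}^n\}$. A cut \emph{has factor $\gamma$} at $x^*$ if its value there is at least $\env(x^*)/\gamma$.

Like the SICs, the envelope does not depend on the leader's constraints. The corresponding envelope over $X$ is out of reach. Already for an unconstrained follower, \eqref{eq:game} includes monotone submodular minimization with a cardinality lower bound, which polynomially many queries cannot approximate within $o(\sqrt{n/\ln n})$ \citep{SF}.

\subsection{Contribution and Outline}

Our main contribution is a family of valid cuts which contains the improved SIC of \citet[Theorem~2]{TS} and approximates the convex hull, together with a separation algorithm (Theorems~\ref{th:level} and~\ref{th:main}). Table~\ref{tab} lists the guarantees and the lower bounds. The guarantees hold at every point and also for the root bound under arbitrary leader constraints. In comparison, no choice among the basic, improved, lifted and alternative SICs guarantees a factor below $n/4$, even for a cardinality-constrained follower.

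\begin{table}[ht]
\centering
\caption{Factors of polynomial-time separation, for every $\eps>0$. The number $L$ is part of the input.}\label{tab}
\begin{tabular}{lll}
\toprule
Follower & Attained by level cuts & Not attainable by any cuts\\
\midrule
Cardinality constraint & $2+\eps$ & $2-\eps$\\
One knapsack & $3+\eps$ & $2-\eps$\\
$L$ knapsacks, exact follower oracle & $2+\ln(2L)+\eps$ & $(1-\eps)\ln L$\\
$L$ knapsacks, no follower oracle & $2L+1+\eps$ & $L^{1-\eps}$, unless $\mathcal P=\mathcal{NP}$\\
\bottomrule
\end{tabular}
\end{table}

The threshold $2$ is not inherited from the follower's problem. At a binary point, the improved SIC of a greedy solution has factor $e/(e-1)$ under a cardinality constraint \citep{NWF}. Fractional points are therefore strictly harder to separate than binary ones.

Section~\ref{sec:known} recalls the SICs and shows their gap. Section~\ref{sec:level} introduces level cuts, and Section~\ref{sec:sep} treats their separation. Section~\ref{sec:lower} contains the lower bounds. Section~\ref{sec:concl} lists open questions.

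\subsection{Previous and Related Work}

Interdiction cuts were used for shortest paths by \citet{IW} and for knapsacks by \citet{CCLW}. \citet{FLMS} developed them for linear followers with downward monotone feasible sets, and \citet{TS} for submodular followers. Later work treats $k$-submodular objectives under uncertainty \citep{PB} and a covering location blocker problem \citep{ZCFL}. \citet{WW} study the facets of a set covering formulation of binary interdiction games. \citet{Gaar} derive disjunctive cuts for integer bilevel programs from improving follower solutions. \citet{ZJS} characterize network interdiction problems whose value function is itself submodular or supermodular, so that classical polyhedral results apply. Our function $F$ has neither property in general. We are not aware of an earlier guarantee relative to $\env$ for submodular interdiction games.

Approximation algorithms for the game itself are known for special objectives. These include knapsack interdiction \citep{CWZ,Wen} and, with a possible budget violation, matroid interdiction \citep{CZ}. The method of \citet{Wen} enumerates Lagrange multipliers of the follower's capacity, which play a role similar to our levels. \citet{MEFK} study submodular minimax problems in which the players have disjoint ground sets.

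We use several known techniques. Threshold scans over geometrically spaced guesses of the optimum come from streaming submodular maximization \citep{BMKK}, and the acceptance rule of Section~\ref{sec:onepass} is that of \citet{Kuh}; see also \citet{BFS}. We combine levels by disjunctive programming \citep{Bal} and use the ellipsoid method in the round-or-cut manner of \citet{CFLP}. The lower bounds use the hidden sets of \citet{SF} and the smoothing technique of \citet{Von}.

\section{Submodular Interdiction Cuts and the Convex Hull}\label{sec:known}

\subsection{Preliminaries on Submodular Functions}

The marginal gain of item $i$ with respect to $S$ is $\rho_i(S)=z(S\cup\{i\})-z(S)$. For an ordered set $\hat S=(i_1,\dots,i_T)$, feasible or not, let $\hat S_{(t)}=\{i_1,\dots,i_{t-1}\}$. The \emph{gain vector} $g\in\mathbb R^n_+$ of $\hat S$ has entries $g_{i_t}=\rho_{i_t}(\hat S_{(t)})$ and is zero outside $\hat S$.

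\begin{proposition}[\citealp{Edm,NWF}]\label{pr:basic}
For all $R,S\subseteq N$,
\begin{equation}\label{eq:nwf}
z(S)\le z(R)+\sum_{i\in S\setminus R}\rho_i(R).
\end{equation}
The gain vector of $\hat S$ satisfies $g(S)\le z(S)$ for all $S\subseteq N$, with equality if $S$ is an initial segment of $\hat S$.
\end{proposition}

For $u\in[0,1]^n$ and $\tau\in(0,1]$, let $U_\tau=\{i:u_i\ge\tau\}$. If $\tau$ is uniformly distributed, then $i\in U_\tau$ with probability $u_i$. In particular,
\begin{equation}\label{eq:layer}
\int_0^1 g(U_\tau)\,d\tau=g^Tu.
\end{equation}

\subsection{The Gap of the Known Cuts}

For a \emph{feasible} ordered set $\hat S$, the improved SIC of \citet{TS} is
\begin{equation}\label{eq:sic}
w\ge z(\hat S)-\sum_{t=1}^T\rho_{i_t}(\hat S_{(t)})x_{i_t}=g^T(\one-x).
\end{equation}
It dominates their basic SIC. Their lifted and alternative cuts (Theorems~3 and~4 there) pair distinct items $a\in\hat S$ with distinct items $b\notin\hat S$ and add one term per pair. For a single pair, these terms are, respectively,
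\begin{equation}\label{eq:extra}
\big(\rho_b(\hat S)-\rho_a((\hat S\cup\{b\})\setminus\{a\})\big)(1-x_b)
\qquad\text{and}\qquad
\rho_b(\hat S\setminus\{a\})(x_a-x_b).
\end{equation}

\begin{proposition}\label{pr:gap}
For every $n$ there is a game with a cardinality-constrained follower and one leader constraint whose linear relaxation has value at most $2$ with all basic, improved, lifted and alternative SICs, and value at least $n/2$ with all valid cuts.
\end{proposition}
\begin{proof}
Let $z(S)=\sum_{i\in S}2^i$ and $B=1$. The leader's constraint is $\sum_i2^ix_i\le\sum_i2^i-n$, which is satisfied by $x^*_i=1-2^{-i}$. A feasible set has at most one item, so each cut uses at most one pair. At $x^*$, the right-hand side of \eqref{eq:sic} is at most $1$, and each term in \eqref{eq:extra} is at most $2^b(1-x^*_b)=1$. This gives the first bound.

In any nonempty set, the largest item carries at least half of the total value. Hence $w\ge\frac12\sum_i2^i(1-x_i)$ is valid, and with the leader's constraint it implies $w\ge n/2$.
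\end{proof}

\section{Level Cuts}\label{sec:level}

The strong cut in the last proof is a multiple of the right-hand side of \eqref{eq:sic} for the infeasible set $N$. We therefore determine what remains of \eqref{eq:sic} when $\hat S$ is infeasible.

\begin{definition}
Let $v>0$. An ordered set $\hat S$ with gain vector $g$ is \emph{$v$-admissible} if every infeasible subset of $\hat S$ contains a feasible set $S$ with $g(S)\ge v$. In this case we also call $g$ $v$-admissible.
\end{definition}

A feasible set is $v$-admissible for every $v$. The validity of \eqref{eq:sic} is thus the case $v\to\infty$ of the following theorem.

\begin{theorem}\label{th:capped}
If $\hat S=(i_1,\dots,i_T)$ is $v$-admissible, then every $x\in\{0,1\}^n$ satisfies
\[
\Phi(x)\ge\min\Big\{v,\ z(\hat S)-\sum_{t=1}^T\rho_{i_t}(\hat S_{(t)})x_{i_t}\Big\}.
\]
\end{theorem}
\begin{proof}
Let $R=\hat S\setminus N_x$. The second term of the minimum equals $g(R)$. If $R$ is feasible, then $\Phi(x)\ge z(R)\ge g(R)$ by Proposition~\ref{pr:basic}. Otherwise $R$ contains a feasible $S$ with $g(S)\ge v$, and $\Phi(x)\ge z(S)\ge v$.
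\end{proof}

So \eqref{eq:sic} holds for a $v$-admissible set whenever the follower's value is below $v$. We obtain a linear inequality by a disjunction on this value. Call $v_0<v_1<\dots<v_K$ \emph{levels} if $0<v_0\le\min_iz(\{i\})$ and $v_K>z(N)$.

\begin{theorem}\label{th:level}
Let $v_0,\dots,v_K$ be levels. For $k=1,\dots,K$, let $\theta_k\in[0,1]$ and let $g^k$ be a convex combination of $v_k$-admissible gain vectors. For every $\alpha\in\mathbb R^n$, the \emph{level cut} $w\ge\alpha_0-\alpha^Tx$ with
\begin{equation}\label{eq:level}
\alpha_0=\min\Big\{\alpha(N),\ \min_{1\le k\le K}\Big[(1-\theta_k)v_{k-1}+\sum_{i\in N}\min\{\alpha_i,\theta_kg^k_i\}\Big]\Big\}
\end{equation}
is valid.
\end{theorem}
\begin{proof}
At $x=\one$ the value of the cut is $\alpha_0-\alpha(N)\le0=\Phi(x)$. For any other binary $x$ there is a $k$ with $v_{k-1}\le\Phi(x)<v_k$. By Theorem~\ref{th:capped}, $\Phi(x)\ge g^T(\one-x)$ for every $v_k$-admissible $g$, and hence also for $g^k$. Therefore
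\[
\Phi(x)+\alpha^Tx\ge(1-\theta_k)v_{k-1}+\sum_{i\in N}\big(\theta_kg^k_i(1-x_i)+\alpha_ix_i\big)\ge\alpha_0.\qedhere
\]
\end{proof}

\begin{remark}
Every improved SIC is a level cut: take $\theta_k=1$ and $g^k=\alpha=g$ for all $k$. We do not claim this for the lifted and alternative cuts, which can be used alongside level cuts.
\end{remark}

\begin{example}
In the game of Proposition~\ref{pr:gap}, let $v_k=2^{k+1}$ for $k=0,\dots,n$. The set $\{k+1,\dots,n\}$ is $v_k$-admissible, since each of its items has gain at least $v_k$. Let $g^k$ be its gain vector, $\theta_k=1/3$ and $\alpha_i=2^i/3$. The $k$-th bracket in \eqref{eq:level} is $2^{k+1}/3+\sum_{i>k}\alpha_i\ge\alpha(N)$. The level cut is thus $w\ge\frac13\sum_i2^i(1-x_i)$. This one cut gives the root bound $n/3$.
\end{example}

\section{Separation}\label{sec:sep}

We first construct admissible sets whose gain vectors also bound the follower's value from above. We then use these sets inside a cut-generating linear program.

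\subsection{Construction of Admissible Sets}

We summarize the follower's constraints by a vector $\pi\in\mathbb R^n_+$ and a number $\sigma\ge1$ such that
\begin{enumerate}
\item[(P1)] every infeasible set contains a feasible set $S$ with $\pi(S)\ge1$, and
\item[(P2)] every feasible set $S$ has $\pi(S)\le\sigma$.
\end{enumerate}
Let $s_i=\max_\ell c^\ell_i/Q_\ell$ be the relative size of item $i$, and let $\delta=\min\{1/2,\max_is_i\}$.

\begin{proposition}\label{pr:sigma}
Conditions (P1) and (P2) can be met with $\sigma=1$ for a cardinality constraint, and with $\sigma=L/(1-\delta)\le2L$ in general.
\end{proposition}
\begin{proof}
For a cardinality constraint take $\pi_i=1/B$. In general, take $\pi_i=s_i/(1-s_i)$ if $s_i<1/2$, and $\pi_i=1$ otherwise. Then $\pi_i\le s_i/(1-\delta)$. A feasible set has $s(S)\le L$, which gives (P2).

Let $R$ be infeasible, so that $s(R)>1$. If some $i\in R$ has $s_i\ge1/2$, then $S=\{i\}$ satisfies (P1). Otherwise sort $R$ by non-increasing $s_i$. Let $S$ be the longest initial segment with $s(S)\le1$, and let $j$ be the next item. Then $S$ is feasible and $\pi(S)\ge s(S)/(1-s_j)>1$.
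\end{proof}

From now on, $\pi$ and $\sigma$ are those of Proposition~\ref{pr:sigma}.

\begin{algorithm}[ht]
\caption{$Scan(u,v)$}\label{alg:scan}
\begin{algorithmic}[1]
\STATE $\hat S\leftarrow()$
\FOR{each $i\in N$, in non-increasing order of $u_i$}
\STATE if $\rho_i(\hat S)\ge v\pi_i$, append $i$ to $\hat S$
\ENDFOR
\STATE Return the gain vector $g$ of $\hat S$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{pr:scan}
For $u\in[0,1]^n$ and $v>0$, the vector $g=Scan(u,v)$ is $v$-admissible, and
\[
F(U_\tau)\le g(U_\tau)+\sigma v\qquad\text{for all }\tau\in(0,1].
\]
\end{proposition}
\begin{proof}
Admissibility follows from (P1), because $g_i\ge v\pi_i$ on $\hat S$.

The items of $U_\tau$ are scanned before all others. Hence $R=\hat S\cap U_\tau$ is an initial segment of $\hat S$, and $z(R)=g(U_\tau)$. Each $i\in U_\tau\setminus R$ was rejected when the current set was a subset of $R$, so $\rho_i(R)<v\pi_i$. For a feasible $S\subseteq U_\tau$, inequality \eqref{eq:nwf} and (P2) give $z(S)\le z(R)+v\pi(S)\le g(U_\tau)+\sigma v$.
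\end{proof}

\subsection{Separation of Level Cuts}

A branch-and-cut code usually contains a solver for the follower's problem, and we allow the separation algorithm to call it. For $\beta\ge1$, a \emph{$\beta$-oracle} takes $U\subseteq N$ and returns a feasible $S\subseteq U$ with $z(S)\ge F(U)/\beta$. We write $\beta=\infty$ if no oracle is used. Define
\begin{equation}\label{eq:gamma}
\gamma=1+\int_0^1\min\{\sigma,\beta/\tau\}\,d\tau.
\end{equation}
Then $\gamma=1+\sigma$ without an oracle, and $\gamma=2+\ln\sigma$ with an exact oracle. For a cardinality constraint, $\gamma=2$ in both cases.

The main theorem is stated for a polytope $P$. The choice $P=\{x^*\}$ gives separation, and $P=\{x\in[0,1]^n:Ax\le b\}$ gives the root bound.

\begin{theorem}\label{th:main}
There is a deterministic algorithm which, given a nonempty polytope $P\subseteq[0,1]^n$ by its inequalities and $\eps\in(0,1]$, finds a level cut with
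\[
\min_{x\in P}\,(\alpha_0-\alpha^Tx)\ \ge\ \frac{1}{(1+\eps)\gamma}\,\min_{x\in P}\env(x).
\]
Its running time, including the number of value queries and oracle calls, is polynomial in the input size and $1/\eps$.
\end{theorem}
\begin{proof}
Let $\eta=1/\lceil3/\eps\rceil$, so that $(1+\eta)^2\le1+\eps$. Take the levels $v_k=(1+\eta)^k\min_iz(\{i\})$, where $K$ is the first index with $v_K>z(N)$. Their number is polynomial. Write $\omega^*=\min_{x\in P}\env(x)$.

\emph{The linear program.} For each $k\geq 1$ we keep a list $\mathcal G_k$ of $v_k$-admissible gain vectors. Initially it holds the gain vectors of the $n$ singletons. Consider the following program in $x$, $p_k\in\mathbb R$, $u^k\in\mathbb R^n$ and $w_k\in\mathbb R$:
\begin{align}
(LP)\qquad\min\ &\textstyle\sum_{k=1}^Kw_k\notag\\
&\textstyle\sum_{k=1}^Ku^k=\one-x\label{eq:link}\\
&w_k\ge v_{k-1}p_k&&k=1,\dots,K\label{eq:lev}\\
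&w_k\ge g^Tu^k&&k=1,\dots,K,\ g\in\mathcal G_k\label{eq:gain}\\
&x\in P,\quad\textstyle\sum_{j=1}^Kp_j\le1,\quad0\le u^k\le p_k\one&&k=1,\dots,K.\label{eq:box}
\end{align}
It is feasible and its value is non-negative.

We claim that an optimal dual solution gives a level cut whose minimum over $P$ equals the value of $(LP)$. Let $\alpha$, $1-\theta_k\ge0$ and $\mu_{k,g}\ge0$ be optimal multipliers of \eqref{eq:link}, \eqref{eq:lev} and \eqref{eq:gain}. Since $w_k$ is free, $\sum_g\mu_{k,g}=\theta_k$. Thus $\theta_k\in[0,1]$ and $\sum_g\mu_{k,g}\,g=\theta_kg^k$ for a convex combination $g^k$ of $\mathcal G_k$. By strong duality, the value of $(LP)$ is the minimum over \eqref{eq:box} of
\[
\alpha^T(\one-x)+\sum_{k}\big((1-\theta_k)v_{k-1}p_k+(\theta_kg^k-\alpha)^Tu^k\big).
\]
Minimizing the sum over the $u^k$ and then over $p$ gives
\[
\min\Big\{0,\ \min_k\Big[(1-\theta_k)v_{k-1}+\sum_i\min\{0,\theta_kg^k_i-\alpha_i\}\Big]\Big\}=\alpha_0-\alpha(N),
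\]
with $\alpha_0$ as in \eqref{eq:level}. This proves the claim. By Theorem~\ref{th:level}, the value of $(LP)$ is therefore at most $\omega^*$, whatever the lists are.

\emph{The test.} Consider a point satisfying \eqref{eq:link}, \eqref{eq:lev} and \eqref{eq:box}. For each $k$ with $p_k>0$, put $u=u^k/p_k\in[0,1]^n$ and compute
\begin{enumerate}
\item[(a)] the vector $Scan(u,v_k)$, and
\item[(b)] if $\beta<\infty$, a gain vector of the oracle's answer for each of the at most $n$ nonempty sets $U_\tau$.
\end{enumerate}
All these vectors are $v_k$-admissible. If one of them violates $w_k\ge g^Tu^k$, we add it to $\mathcal G_k$. If there is no violation for any $k$, we \emph{accept} the point.

We claim that an accepted point satisfies
\begin{equation}\label{eq:accept}
\env(x)\le(1+\eta)\gamma\sum_kw_k.
\end{equation}
Fix $k$ with $p_k>0$, let $u=u^k/p_k$ and $\bar w=w_k/p_k$, and let $g$ be the vector from (a). Then $g^Tu\le\bar w$, and $v_k\le(1+\eta)\bar w$ by \eqref{eq:lev}. If $\beta<\infty$, the vector $g'$ from (b) for $U_\tau$ is supported in $U_\tau$, so $\bar w\ge g'^Tu\ge\tau F(U_\tau)/\beta$. Together with Proposition~\ref{pr:scan}, this gives
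\[
F(U_\tau)\le g(U_\tau)+(1+\eta)\,\bar w\,\min\{\sigma,\beta/\tau\}.
\]
By \eqref{eq:layer} and \eqref{eq:gamma}, $\int_0^1F(U_\tau)\,d\tau\le(1+\eta)\gamma\bar w$.

Now define a random interdiction. With probability $p_k$, draw $\tau$ uniformly from $(0,1]$ and leave exactly the items $\{i:u^k_i/p_k\ge\tau\}$ available. With probability $1-\sum_kp_k$, interdict all items. By \eqref{eq:link} its mean is $x$. The follower's expected value is at most $(1+\eta)\gamma\sum_kw_k$, so \eqref{eq:accept} follows from \eqref{eq:env}.

\emph{The algorithm.} Let $\omega_0$ be the value of $(LP)$ with the initial lists. The singleton constraints imply $\sum_kw_k\ge z(\{i\})(1-x_i)$ for every $i$. Subadditivity of $z$ and \eqref{eq:env} give $\env(x)\le\sum_iz(\{i\})(1-x_i)$. Hence $\omega^*\le n\omega_0$. If $\omega_0=0$, the initial lists suffice.

Otherwise we use the ellipsoid method in the following form \citep[Section~6.4]{GLS}. Suppose that a routine either accepts a given rational point or returns a violated linear inequality of polynomially bounded encoding length. Then, in polynomial time and with polynomially many calls, one finds either an accepted point or a set of returned inequalities without a common solution.

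We apply this for $\omega=(1+\eta)^j\omega_0$, $j=1,2,\dots$. The routine first checks \eqref{eq:link}, \eqref{eq:lev}, \eqref{eq:box} and $\sum_kw_k\le\omega$, and then performs the test. Entries of gain vectors are differences of two values of $z$, so the encoding condition holds. If no point is accepted in round $j$, then $(LP)$ with the enlarged lists has value greater than $\omega$. As this value is at most $\omega^*\le n\omega_0$, a point is accepted within $1+\log_{1+\eta}n$ rounds.

In the first round with an accepted point, the value of $(LP)$ is at least $\omega/(1+\eta)$, while \eqref{eq:accept} gives $\omega^*\le(1+\eta)\gamma\omega$. The lists have polynomial size. We solve $(LP)$ and return its level cut, whose minimum over $P$ is at least $\omega^*/((1+\eta)^2\gamma)$.
\end{proof}

\begin{remark}
Let $\Psi(x)$ be the supremum of the values of all level cuts at $x$. Taking $\beta=1$ and $\eps\to0$ gives
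\[
\Psi(x)\le\env(x)\le(2+\ln\sigma)\,\Psi(x)\qquad\text{for all }x\in[0,1]^n.
\]
The constant is $2$ for a cardinality constraint and at most $2+\ln(2L)$ in general.
\end{remark}

\begin{remark}
For one knapsack and no oracle, $\gamma=1+1/(1-\delta)\le3$, which tends to $2$ as the items become small. For finite $\beta$ we have $\gamma\le1+\beta(1+\ln\sigma)$. Any constant-factor algorithm for the follower therefore yields the factor $O(\log(2L))$.
\end{remark}

\subsection{Separation in a Single Pass}\label{sec:onepass}

For a cardinality-constrained follower, a constant factor can be reached without linear programming.

\begin{theorem}\label{th:onepass}
Let the follower be cardinality-constrained and let $x^*\in[0,1]^n$. Run Algorithm~\ref{alg:scan} with $u=\one-x^*$, but append $i$ if $\rho_i(\hat S)\ge z(\hat S)/B$. This takes $n$ value queries. The cut $w\ge\frac12g^T(\one-x)$ is valid and has factor $4$ at $x^*$.
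\end{theorem}
\begin{proof}
Let $x$ be binary and $R=\hat S\setminus N_x$. If $|R|\le B$, then $\Phi(x)\ge g(R)$. Otherwise let $S$ consist of the last $B$ items of $R$. Each of them was appended when the current set contained $R\setminus S$, so its gain is at least $g(R\setminus S)/B$. Hence $\Phi(x)\ge g(S)\ge g(R)/2$, and the cut is valid.

Next let $R=\hat S\cap U_\tau$. As in Proposition~\ref{pr:scan}, each $i\in U_\tau\setminus R$ has $\rho_i(R)<z(R)/B$. By \eqref{eq:nwf}, $F(U_\tau)\le2z(R)=2g(U_\tau)$. Now \eqref{eq:env} and \eqref{eq:layer} give $\env(x^*)\le\int_0^1F(U_\tau)\,d\tau\le2g^T(\one-x^*)$.
\end{proof}

\section{Limits of Separation}\label{sec:lower}

In this section, an algorithm receives the constraints of both players and a point $x^*$. It makes value queries and returns a cut, and it may be randomized. We call it \emph{sound} if the cut always satisfies $\alpha_0-\alpha^Tx\le\Phi(x)$ for all $x\in X$. This is weaker than validity, so the cut may also exploit the leader's constraints.

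\subsection{Hidden Interdiction Strategies}

A sound algorithm has to allow for good leader decisions which its queries have not ruled out.

\begin{proposition}\label{pr:hide}
Fix the constraints and an objective $z^0$. Let $(z^H,x^H)$ be a random pair consisting of an objective and a point of $X$. Suppose that $\mathbb E\,x^H=x^*$, that the follower's value at $x^H$ under $z^H$ is always at most $W$, and that $\Pr[z^H(S)\ne z^0(S)]\le\nu$ for every fixed $S$. Then, on $z^0$, a sound algorithm with at most $q$ queries always returns a cut with value at most $W+q\nu z^0(N)$ at $x^*$.
\end{proposition}
\begin{proof}
Fix the algorithm's random choices. This fixes its queries and its cut on $z^0$. With probability at least $1-q\nu$, the function $z^H$ gives the same answers and hence the same cut. In that event, soundness for $z^H$ gives $\alpha_0-\alpha^Tx^H\le W$. In any event, soundness for $z^0$ gives $\alpha_0-\alpha^Tx^H\le z^0(N)$. The claim follows by taking expectations.
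\end{proof}

\subsection{A Cardinality-Constrained Follower}

We first record the smoothing technique of \citet{Von} in the form we need. We include the proof because our cells have unequal sizes.

Let $N$ be divided into known \emph{classes} $N_1,\dots,N_m$, whose sizes are fixed multiples of $B$. Each class is split uniformly at random into \emph{cells}, where cell $c$ receives a fixed positive share $\vartheta_c$ of its class. Let $d$ be the total number of cells. For $S\subseteq N$, let $y_c(S)$ be the number of items of $S$ in cell $c$, divided by $B$. Then $y(S)$ lies in the simplex $\Delta=\{y\in\mathbb R^d_+:\one^Ty\le n/B\}$, which does not depend on $B$.

Write $Y_j$ for the sum of the coordinates of $y$ in class $j$, and set $(\Pi y)_c=\vartheta_cY_j$ for the cells $c$ of that class. The matrix $\Pi$ is non-negative, satisfies $\Pi^2=\Pi$, and maps $\Delta$ into itself. We call $y$ \emph{balanced} if $y=\Pi y$. Note that $\Pi y(S)$ does not depend on the random split.

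\begin{proposition}\label{pr:smooth}
Let $f:\mathbb R^d\to\mathbb R$ be smooth with $f(0)=0$. Suppose that its first partial derivatives are non-negative and all its second partial derivatives are non-positive on $\Delta$. Suppose also that, at balanced points, the first partial derivatives for cells of the same class are equal. Fix $\eta>0$ and let
\[
z^0(S)=f(\Pi y(S))+\eta\,(1-e^{-|S|/B}).
\]
Then $z^0$ is non-decreasing and submodular. Moreover, each split has a non-decreasing submodular function $z$ with $z(\emptyset)=0$ such that, for every $S$,
\[
|z(S)-f(y(S))|\le2\eta\qquad\text{and}\qquad\Pr[z(S)\ne z^0(S)]\le e^{-\Omega(n)}\quad\text{as }B\to\infty.
\]
\end{proposition}
\begin{proof}
Let $\bar f=f\circ\Pi$, $h=f-\bar f$ and $J(y)=1-e^{-\one^Ty}$. Since $\Pi\ge0$, the derivatives of $\bar f$ obey the same sign conditions as those of $f$. On $\Delta$, the first derivatives of $J$ are at least $e^{-n/B}$ and its second derivatives are at most $-e^{-n/B}$. Any function with these signs defines a non-decreasing submodular function of $S$, because first and second differences are integrals of first and second derivatives. This proves the claim about $z^0$.

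At a balanced point, $h=0$ and $\nabla\bar f=\Pi^T\nabla f=\nabla f$, since $\nabla f$ is constant on each class. Let $D(y)=\|y-\Pi y\|^2$. Taylor expansion around $\Pi y$ gives $h=O(D)$ and $\nabla h=O(\sqrt D)$, uniformly on $\Delta$. Also $\nabla D=O(\sqrt D)$ and $\nabla^2D=O(1)$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ which is $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. For $\mu\in(0,1)$, let $\zeta(y)=\chi(\mu\ln(D(y)/\mu))$, with $\zeta=0$ where $D=0$. Then $\zeta$ is smooth, vanishes for $D\le\mu e^{-1/\mu}$, and equals $1$ for $D\ge\mu$. The chain rule gives $\nabla\zeta=O(\mu/\sqrt D)$ and $\nabla^2\zeta=O(\mu/D)$, with constants independent of $\mu$. For $\tilde f=\bar f+\zeta h+\eta J$ we obtain
\begin{align*}
\nabla\tilde f&=(1-\zeta)\nabla\bar f+\zeta\nabla f+\eta\nabla J+[h\nabla\zeta],\\
\nabla^2\tilde f&=(1-\zeta)\nabla^2\bar f+\zeta\nabla^2f+\eta\nabla^2J+[\nabla\zeta\nabla h^T+\nabla h\nabla\zeta^T+h\nabla^2\zeta].
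\end{align*}
Both brackets are $O(\mu)$ on $\Delta$. For a small enough $\mu$, independent of $B$, the first derivatives of $\tilde f$ are therefore positive and its second derivatives are negative. Furthermore, $|\tilde f-f|\le(1-\zeta)|h|+\eta\le O(\mu)+\eta\le2\eta$.

Set $z(S)=\tilde f(y(S))$. Then $z(S)=z^0(S)$ unless $D(y(S))>\mu e^{-1/\mu}$. In that case, the number of items of $S$ in some cell differs from its mean by $\Omega(B)=\Omega(n)$. These numbers are hypergeometric. By \citet{Hoe}, a deviation of $t$ has probability at most $2e^{-2t^2/n}$. A union bound over the $d$ cells completes the proof.
\end{proof}

We now hide two different structures behind the same $z^0$. The first gives the leader a decision of value about $1$. The second makes the convex envelope about $2$.

\begin{theorem}\label{th:two}
For every $\eps\in(0,1)$ there is a $c>0$ such that the following holds for infinitely many $n$. There are cardinality constraints for both players and a point $x^*\in\operatorname{conv}X$ such that every sound algorithm with at most $e^{cn}$ queries has an objective $z$ on which, with probability at least $1-\eps$, its cut has value less than $\env(x^*)/(2-\eps)$ at $x^*$.
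\end{theorem}
\begin{proof}
\emph{Parameters.} Choose $\eta>0$ with $(2-6\eta)/(1+5\eta)>2-\eps$. Let $\lambda_r=1/(r+1)$ for $1\le r<m$, and $\lambda_m=1$. Then
\begin{equation}\label{eq:lambda}
\sum_{r=j}^m\frac{\lambda_r}{r}=\frac1j\quad(j=1,\dots,m),\qquad
V:=\sum_{r=1}^m\frac{r\lambda_r}{m}=2-\frac1m\sum_{r=1}^m\frac1r.
\end{equation}
Fix $m$ with $V\ge2-\eta$. The function
\[
\kappa(\xi)=\frac{\ln(1+e^{(1-\xi)/\eta})}{\ln(1+e^{1/\eta})}
\]
is smooth, positive, decreasing and convex. It has $\kappa(0)=1$, $\kappa(1)\le\eta$ and $\kappa'(0)\ge-1$, so $\kappa(\xi)\ge\max\{0,1-\xi\}$ for $\xi\ge0$. As $G\to\infty$, $\max\{0,1-\xi/G\}^G$ tends to $e^{-\xi}$ uniformly on $[0,\infty)$. We can thus fix an integer $G$ such that
\[
\varphi(\xi):=1-\kappa(\xi/G)^G\le1-e^{-\xi}+\eta\qquad(\xi\ge0).
\]
The function $\varphi$ is increasing and concave, with $\varphi(0)=0$.

Fix $M\ge mG/\eta$ such that every $\lambda_jM$ is a multiple of $mG$. Let class $N_j$ have $\lambda_jMB$ items, and let $B\to\infty$. The follower may choose $B$ items, and the leader may interdict $n-VMB$ items. Set $x^*_i=1-j/m$ for $i\in N_j$. Then $\sum_i(1-x^*_i)=VMB$.

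Both functions $f$ below satisfy
\begin{equation}\label{eq:null}
f(\Pi y)=\sum_{r=1}^m\lambda_r\,\varphi(Y_1+\dots+Y_r).
\end{equation}
Proposition~\ref{pr:smooth} therefore gives the same $z^0$ for both.

\emph{An objective that favors the leader.} Split $N_j$ into a cell $H_j$ with share $j/m$ and, if $j<m$, its complement. Denote the corresponding coordinates of $y$ by $a_j$ and $b_j$. Define
\[
f(y)=\sum_{r=1}^m\frac{\lambda_r}{m}\sum_{s=1}^m\varphi(\xi_{rs}),\qquad
\xi_{rs}=\sum_{j=s}^{r}\frac mj\,a_j+\sum_{j=1}^{\min\{r,s-1\}}\frac{m}{m-j}\,b_j.
\]
The sign conditions of Proposition~\ref{pr:smooth} hold because $\varphi$ is increasing and concave. At a balanced point, $\xi_{rs}=Y_1+\dots+Y_r$ for all $s$, which gives \eqref{eq:null}. There, the derivatives in $a_j$ and in $b_j$ both equal $\sum_{r\ge j}\lambda_r\varphi'(Y_1+\dots+Y_r)$. Let $z^H$ be the function provided by the proposition.

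Let $x^H$ leave exactly $H=\bigcup_jH_j$ available. Then $|H|=VMB$, so $x^H\in X$, and $\mathbb E\,x^H=x^*$. A feasible $S\subseteq H$ has $b=0$ and $\sum_ja_j\le1$. In particular, $\xi_{rs}=0$ for $s>r$.

For $p\in(0,1]$, the tangent of slope $p$ gives $1-e^{-\xi}\le\psi(p)+p\xi$, where $\psi(p)=1-p+p\ln p$. We apply this with $p_{rs}=(s-\frac12)/r$ for $s\le r$. Since $\psi$ is convex,
\[
\sum_{s=1}^r\psi(p_{rs})\le r\int_0^1\psi(p)\,dp=\frac r4.
\]
Also $\sum_{s=1}^jp_{rs}=j^2/(2r)$ for $j\le r$. Using \eqref{eq:lambda} and $V\le2$,
\[
f(y(S))\le\sum_{r=1}^m\frac{\lambda_r}{m}\sum_{s=1}^r\big(\eta+\psi(p_{rs})+p_{rs}\xi_{rs}\big)
\le V\Big(\eta+\frac14\Big)+\sum_{j=1}^ma_j\,\frac j2\sum_{r=j}^m\frac{\lambda_r}{r}\le1+2\eta.
\]
The follower's value at $x^H$ under $z^H$ is thus at most $1+4\eta$. Since $z^0(N)$ is bounded independently of $B$, Proposition~\ref{pr:hide} shows the following for small $c$ and large $B$: on $z^0$, the algorithm always returns a cut of value at most $1+5\eta$ at $x^*$.

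\emph{An objective that favors the follower.} Split each $N_j$ into $G$ equal cells, with coordinates $y_{j1},\dots,y_{jG}$. Define
\[
f(y)=\sum_{r=1}^m\lambda_r\Big(1-\prod_{l=1}^G\kappa(y_{1l}+\dots+y_{rl})\Big).
\]
The sign conditions hold because $\kappa>0$, $\kappa'\le0$ and $\kappa''\ge0$. Equation \eqref{eq:null} follows from the definition of $\varphi$. The condition at balanced points holds by symmetry in $l$. Let $z$ be the function provided by Proposition~\ref{pr:smooth}.

We claim that, for every split and every $U\subseteq N$,
\begin{equation}\label{eq:no}
F(U)\ge(1-\eta)\Big(\frac{|U|}{MB}-\eta\Big)-2\eta.
\end{equation}
If $U$ has fewer than $GB$ items in every class, then $|U|\le mGB\le\eta MB$ and the right-hand side is negative. Otherwise let $j$ be the first class in which $U$ has at least $GB$ items, and put $\Lambda=\sum_{r\ge j}\lambda_r$. Then $|U|\le(\eta+\Lambda)MB$. Some cell of $N_j$ contains a set $S$ of $B$ items of $U$. It has $z(S)\ge(1-\kappa(1))\Lambda-2\eta\ge(1-\eta)\Lambda-2\eta$, which proves \eqref{eq:no}.

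With $|U|=\sum_i(1-x_i)$, inequality \eqref{eq:no} is a valid cut. Hence
\[
\env(x^*)\ge(1-\eta)(V-\eta)-2\eta\ge2-6\eta.
\]

\emph{Conclusion.} For fixed random choices of the algorithm, its runs on $z$ and on $z^0$ coincide with probability at least $1-e^{cn}e^{-\Omega(n)}\ge1-\eps$ over the split, if $c$ is small and $B$ is large. By averaging, there is a split for which they coincide with probability at least $1-\eps$ over the algorithm's choices. In that event the cut has value at most $1+5\eta<(2-6\eta)/(2-\eps)$ at $x^*$.
\end{proof}

\begin{remark}
Irrational values are not needed. For the smoothed functions and for $z^0$, all first differences are $\Omega(1/n)$, and all second differences are negative with absolute value $\Omega(1/n^2)$. For large $n$, rounding all values down to multiples of $n^{-3}$ preserves monotonicity, submodularity and all equalities between the functions. It changes the estimates by $o(1)$.
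\end{remark}

\subsection{A Follower with Many Knapsack Constraints}

In the next construction the follower's problem is trivial, so an exact oracle does not help.

\begin{theorem}\label{th:log}
For every $\eps\in(0,1)$ there is a $c>0$ such that the following holds for infinitely many $n$. There are a game with $L=n$ and a point $x^*$ at which every sound algorithm with at most $\exp(n^c)$ queries returns a cut of value less than $\env(x^*)/((1-\eps)\ln L)$. The queries may include calls to an exact follower oracle.
\end{theorem}
\begin{proof}
Choose a rational $\eta\in(0,1]$ with $(1+\eta)^{-6}>1-\eps$. For large $m$, let
\[
R_j=(1+\eta)^j\quad(0\le j\le m),\qquad h=\lceil R_m^{\,\eta}\rceil,\qquad s=\lceil hR_m/\eta\rceil.
\]
Take classes $N_1,\dots,N_m$ of $s$ items each, so $n=ms$. For large $m$,
\begin{equation}\label{eq:size}
\ln n\le(1+\eta)^2\ln R_m\le(1+\eta)^2m\eta.
\end{equation}
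For each $j$ and $i\in N_j$, impose the knapsack constraint $n|S\cap\{i\}|+|S\setminus N_j|\le n$. The feasible sets are then exactly the subsets of single classes. An exact follower oracle is obtained by comparing the $m$ values $z(U\cap N_j)$. At the cost of a factor $m$, we may thus count value queries only.

Let $X=\{0,1\}^n$ and $x^*_i=1-1/R_j$ for $i\in N_j$. Writing $S_j=S\cap N_j$, define
\[
z^0(S)=\sum_{j=1}^m\min\{R_j,\ |S_j|/h\}.
\]

We first bound the envelope for $z^0$. Let $U\subseteq N$. If $R_j>F(U)$, then $|U\cap N_j|\le hF(U)$, and so $|U\cap N_j|/s\le\eta F(U)/R_m$. For the other classes we use $|U\cap N_j|/s\le1$. Telescoping over the two groups of classes gives
\[
\sum_{j=1}^m(R_j-R_{j-1})\frac{|U\cap N_j|}{s}\le F(U)+\eta F(U).
\]
This is a valid cut. Evaluating it at $x^*$ and using \eqref{eq:size},
\[
\env(x^*)\ge\frac1{1+\eta}\sum_{j=1}^m\frac{R_j-R_{j-1}}{R_j}=\frac{m\eta}{(1+\eta)^2}\ge\frac{\ln L}{(1+\eta)^4}.
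\]

Now let $H$ contain each $i\in N_j$ independently with probability $1/R_j$, and let $x^H$ leave exactly $H$ available. Then $\mathbb E\,x^H=x^*$. Define
\[
z^H(S)=\sum_{j=1}^m\min\big\{R_j,\ \min\{1+\eta,\,|S_j\cap H|/h\}+|S_j\setminus H|/h\big\}.
\]
Sums and truncations of non-decreasing submodular functions are non-decreasing and submodular, so $z^H$ is an objective. The follower's value at $x^H$ is at most $1+\eta$.

Fix $S$ and $j$, and fix $S'\subseteq S_j$ of size $\min\{|S_j|,\lceil hR_j\rceil\}$. The $j$-th term of $z^0$ has the same value at $S'$ and at $S_j$. If $|S'\cap H|\le(1+\eta)h$, the $j$-th term of $z^H$ takes this value at $S'$. It then takes it at $S_j$ as well, since it is non-decreasing and never exceeds the $j$-th term of $z^0$. The mean of $|S'\cap H|$ is at most $h+1$. The Chernoff bound therefore gives
\[
\Pr[z^H(S)\ne z^0(S)]\le me^{-\Omega(h)}.
\]

By \eqref{eq:size}, $h\ge n^{\eta/4}$. Take $c=\eta/5$. Since $z^0(N)\le n$, Proposition~\ref{pr:hide} shows that on $z^0$ the cut has value at most $1+\eta+o(1)\le(1+\eta)^2$ at $x^*$. This is at most $(1+\eta)^6\,\env(x^*)/\ln L$, which proves the theorem.
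\end{proof}

\begin{remark}
Without a follower oracle, an almost linear dependence on $L$ is unavoidable. Given a graph on $N$, let $z(S)=|S|$, and impose $n|S\cap\{i\}|+|S\cap\Gamma(i)|\le n$ for each vertex $i$ with neighborhood $\Gamma(i)$. Then $L=n$, and $\env(0)=\Phi(0)$ is the independence number. A valid cut with factor $L^{1-\eps}$ at $x^*=0$ approximates this number within $n^{1-\eps}$, which is $\mathcal{NP}$-hard \citep{Zuc}.
\end{remark}

\section{Conclusion}\label{sec:concl}

We have extended the improved submodular interdiction cut to infeasible sets and combined the resulting inequalities by a disjunction on the follower's value. The known cuts can miss the convex hull by a factor linear in the number of items. Level cuts reduce this factor to $2$ for a cardinality-constrained follower and to $2+\ln(2L)$ in general. No polynomial-time separation algorithm improves the first factor. None improves the leading term of the second, even with an exact follower oracle.

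Some questions remain open. For one knapsack with large items, the best polynomial-time factor lies between $2$ and $3$, and we have not determined it. Theorem~\ref{th:log} lets $L$ grow with $n$, so the best factor for a fixed $L\ge2$ is also unknown. Finally, our results are worst-case guarantees, and we report no experiments. It would be useful to test the single-pass cut of Theorem~\ref{th:onepass}, and $(LP)$ with ordinary row generation, inside a branch-and-cut code.

\begin{thebibliography}{99}
\small

\bibitem[Badanidiyuru et~al.(2014)]{BMKK}
Badanidiyuru A, Mirzasoleiman B, Karbasi A, Krause A (2014) Streaming submodular maximization: Massive data summarization on the fly. \emph{Proc. KDD}.

\bibitem[Balas(1998)]{Bal}
Balas E (1998) Disjunctive programming: Properties of the convex hull of feasible points. \emph{Discrete Applied Mathematics} 89.

\bibitem[Buchbinder et~al.(2015)]{BFS}
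Buchbinder N, Feldman M, Schwartz R (2015) Online submodular maximization with preemption. \emph{Proc. SODA}.

\bibitem[Caprara et~al.(2016)]{CCLW}
Caprara A, Carvalho M, Lodi A, Woeginger GJ (2016) Bilevel knapsack with interdiction constraints. \emph{INFORMS Journal on Computing} 28.

\bibitem[Carr et~al.(2000)]{CFLP}
Carr RD, Fleischer LK, Leung VJ, Phillips CA (2000) Strengthening integrality gaps for capacitated network design and covering problems. \emph{Proc. SODA}.

\bibitem[Chen et~al.(2022)]{CWZ}
Chen L, Wu X, Zhang G (2022) Approximation algorithms for interdiction problem with packing constraints. arXiv:2204.11106.

\bibitem[Chestnut and Zenklusen(2017)]{CZ}
Chestnut SR, Zenklusen R (2017) Interdicting structured combinatorial optimization problems with $\{0,1\}$-objectives. \emph{Mathematics of Operations Research} 42.

\bibitem[Edmonds(1970)]{Edm}
Edmonds J (1970) Submodular functions, matroids, and certain polyhedra. \emph{Combinatorial Structures and Their Applications} (Gordon and Breach).

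\bibitem[Fischetti et~al.(2019)]{FLMS}
Fischetti M, Ljubi\'c I, Monaci M, Sinnl M (2019) Interdiction games and monotonicity, with application to knapsack problems. \emph{INFORMS Journal on Computing} 31.

\bibitem[Gaar et~al.(2022)]{Gaar}
Gaar E, Lee J, Ljubi\'c I, Sinnl M, Tan{\i}nm{\i}\c{s} K (2022) On SOCP-based disjunctive cuts for solving a class of integer bilevel nonlinear programs. arXiv:2207.05014.

\bibitem[Gr\"otschel et~al.(1988)]{GLS}
Gr\"otschel M, Lov\'asz L, Schrijver A (1988) \emph{Geometric Algorithms and Combinatorial Optimization} (Springer).

\bibitem[Hoeffding(1963)]{Hoe}
Hoeffding W (1963) Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58.

\bibitem[Israeli and Wood(2002)]{IW}
Israeli E, Wood RK (2002) Shortest-path network interdiction. \emph{Networks} 40.

\bibitem[Kuhnle(2021)]{Kuh}
Kuhnle A (2021) Quick streaming algorithms for maximization of monotone submodular functions in linear time. \emph{Proc. AISTATS}.

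\bibitem[Mualem et~al.(2023)]{MEFK}
Mualem L, Elenberg ER, Feldman M, Karbasi A (2023) Submodular minimax optimization: Finding effective sets. arXiv:2305.16903.

\bibitem[Nemhauser et~al.(1978)]{NWF}
Nemhauser GL, Wolsey LA, Fisher ML (1978) An analysis of approximations for maximizing submodular set functions I. \emph{Mathematical Programming} 14.

\bibitem[Park and Bansal(2024)]{PB}
Park S, Bansal M (2024) $k$-submodular interdiction problems under distributional risk-receptiveness and robustness: Application to machine learning. arXiv preprint.

\bibitem[Svitkina and Fleischer(2011)]{SF}
Svitkina Z, Fleischer L (2011) Submodular approximation: Sampling-based algorithms and lower bounds. \emph{SIAM Journal on Computing} 40.

\bibitem[Tan{\i}nm{\i}\c{s} and Sinnl(2022)]{TS}
Tan{\i}nm{\i}\c{s} K, Sinnl M (2022) A branch-and-cut algorithm for submodular interdiction games. \emph{INFORMS Journal on Computing} 34. Theorem numbers refer to arXiv:2103.15788.

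\bibitem[Vondr\'ak(2013)]{Von}
Vondr\'ak J (2013) Symmetry and approximability of submodular maximization problems. \emph{SIAM Journal on Computing} 42.

\bibitem[Wei and Walteros(2022)]{WW}
Wei N, Walteros JL (2022) Integer programming methods for solving binary interdiction games. \emph{European Journal of Operational Research} 302.

\bibitem[Weninger(2026)]{Wen}
Weninger N (2026) A simple $(2+\epsilon)$-approximation for knapsack interdiction. arXiv:2604.21877.

\bibitem[Zhang et~al.(2026)]{ZCFL}
Zhang YT, Chen C, Furini F, Ljubi\'c I (2026) An exact algorithm for the max-min covering location blocker problem. arXiv:2609.28084.

\bibitem[Zhou et~al.(2026)]{ZJS}
Zhou B, Jiang R, Shen S (2026) Supermodularity and submodularity in network interdiction. arXiv:2606.10345.

\bibitem[Zuckerman(2007)]{Zuc}
Zuckerman D (2007) Linear degree extractors and the inapproximability of max clique and chromatic number. \emph{Theory of Computing} 3.

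\end{thebibliography}
\end{document}
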